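\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asser}{Assertion}[section]

\title{{\bf\Large The Fighter Problem with Discrete Ammunition:\\ A Short Proof of Monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fighter carrying $n$ missiles meets enemy planes at the times of a homogeneous Poisson process, and seeks to maximize the expected number it destroys in the remaining time $t$. A salvo of $j$ missiles succeeds with probability $a(j)$, where $a(0)=0$ and $a$ is strictly increasing and concave. After a miss the fighter survives with probability $u$. Let $K(n,t)$ be the smallest optimal salvo. Bartroff and Samuel-Cahn studied three properties: [A] $K(n,t)$ is non-increasing in $t$, [B] it is non-decreasing in $n$, and [C] $n-K(n,t)$ is non-decreasing in $n$. They proved [C] for all $u$, [A] for $u=0$ and $u=1$, and [B] for $u=1$, and gave a counterexample to [B] for $u=0$. We give a short, self-contained proof of all these results. A single differential inequality replaces their two proofs of [A], and yields [A] for every $0\le u\le 1$. We also show, without numerical computation, that for every $u<1$ property [B] fails when $a(j)=1-(2-u)^{-j}$.
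\end{abstract}

\section{Introduction}

In the \textit{Fighter} problem an aircraft must share a finite stock of missiles among enemy planes, which arrive in a Poisson stream of rate one. At each encounter it fires one salvo. A salvo of $j$ missiles destroys the enemy with probability $a(j)$, where throughout the paper $a(0)=0$ and the sequence $\{a(j)\}$ is strictly increasing and concave. An enemy that escapes fires back, and the fighter survives this with probability $u$. The extreme cases $u=0$ and $u=1$ are known as the \textit{Frail} and the \textit{Invincible} Fighter. The quantity to be maximized is the expected number of enemies destroyed. If it is instead the probability of surviving the flight, one has the older \textit{Bomber} problem.

Write $K(n,t)$ for the smallest optimal salvo when an enemy is met with $n$ missiles and time $t$ left. The three properties of interest are:
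\begin{description}
\item[{[A]}] For each $n$, the salvo $K(n,t)$ is non-increasing in $t$.
\item[{[B]}] For each $t$, the salvo $K(n,t)$ is non-decreasing in $n$.
\item[{[C]}] For each $t$, the reserve $n-K(n,t)$ is non-decreasing in $n$.
\end{description}

These questions originate with \citet{Klinger68}, for the Bomber. In that model \citet{Samuel70} established [A] and [C], and \citet{Kamihigashi17} found counterexamples to [B] in discrete time. For the Frail Fighter with an infinite horizon, [B] was disproved by \citet{Weber85} for discrete ammunition and by \citet{Shepp91} for continuous ammunition. With a finite horizon and continuous ammunition, \citet{BGRS10} obtained [A] and [C] when $u=0$, and [B] and [C] when $u=1$. The case $u=1$ is closely related to the investment problem of \citet{Derman75}.

The closest earlier work is \citet{BSC11}, whose model we use. They proved [C] for all $u$, [A] and [B] for $u=1$, and [A] for $u=0$, where they also showed that [B] can fail. The main difficulty is [A], which they treat by two separate inductions, one on differences of the value functions and one on ratios. Each goes through the intervals on which the optimal salvos are constant, and the second also needs closure properties of totally positive functions. Their paper does not cover [A] for $0<u<1$, and the survey of \citet{Weber13} lists [A] for the general Fighter as unresolved.\footnote{We cite this survey from memory, and have not been able to compare its proofs with ours.}

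Here we obtain all the theorems of \citet{BSC11} from two lemmas and elementary calculus. The new step is to divide the marginal value of time by the value of a hit. Lemma~\ref{lem:r} shows, by differentiating one Wronskian, that this quotient increases with the number of missiles. Property [A] then follows for all $0\le u\le1$ at once, with no total positivity and no analysis of intervals.

Section~\ref{sec:model} sets up the recursion, and Sections~\ref{sec:C} and~\ref{sec:A} prove [C] and [A] for all $u$. Section~\ref{sec:B} proves [B] for $u=1$ and shows that, if in addition $a$ is strictly concave, every salvo size is used. Section~\ref{sec:counter} gives, for each $u<1$, a sequence $a$ for which [B] fails. To our knowledge, [A] for $0<u<1$ and a counterexample covering every $u<1$ are new.

\section{The Model}\label{sec:model}

Fix $0\le u\le 1$ and put
\[
v=1-u,\qquad c(j)=u+va(j),\qquad d(j)=a(j+1)-a(j).
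\]
Thus $c(j)$ is the probability of surviving an encounter in which $j$ missiles are fired, and $d(j)$ is positive and non-increasing.

Suppose that $n$ missiles and time $t\ge0$ remain. Let $N(n,t)$ be the optimal expected number of hits if an enemy is present, and $V_n(t)$ the optimal expected number if none is. (\citet{BSC11} write $N^*(n,t)$ for the latter.) Let $N_n(j,t)$ be the value of firing $j$ missiles now and acting optimally afterwards. Starting from $N(0,t)=V_0(t)=0$, these are determined by
\begin{gather}
N_n(j,t)=a(j)+c(j)V_{n-j}(t),\qquad N(n,t)=\max_{1\le j\le n}N_n(j,t),\label{N}\\
V_n(t)=\int_0^t N(n,s)e^{-(t-s)}\,ds,\label{V}
\end{gather}
and $K(n,t)$ is the smallest $j$ attaining the maximum in \eqref{N}. In particular, $V_1(t)=a(1)(1-e^{-t})$.

A prime will denote differentiation in $t$. By induction each $V_n$ is continuously differentiable, with
\begin{equation}\label{ode}
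V_n(t)+V_n'(t)=N(n,t),\qquad V_n(0)=0,\qquad V_n'(0)=a(n).
\end{equation}
Also $0=V_0\le V_1\le V_2\le\cdots$. Indeed, if this chain holds up to $V_n$, then $N_n(j,t)\le N_{n+1}(j,t)$ for $1\le j\le n$, and so $V_n\le V_{n+1}$. Finally, by induction and bounded convergence in \eqref{V}, $N(n,t)$ and $V_n(t)$ have a common limit $L_n$ as $t\to\infty$, where
\begin{equation}\label{L}
L_0=0,\qquad L_n=\max_{1\le j\le n}\{a(j)+c(j)L_{n-j}\}.
\end{equation}

With $n$ missiles in reserve, a hit yields $1+V_n$ and a miss yields $uV_n$. We call the difference $W_n$, and measure $V_n'$ against it:
\[
W_n(t)=1+vV_n(t),\qquad r_n(t)=\frac{V_n'(t)}{W_n(t)}.
\]
For $1\le j\le n$, \eqref{N} gives $u+vN_n(j,t)=c(j)W_{n-j}(t)>0$, and also the two identities on which [C] and [A] rest:
\begin{align}
N_{n+1}(j+1,t)&=N_n(j,t)+d(j)W_{n-j}(t),\label{shift}\\
N_n'(j,t)&=[u+vN_n(j,t)]\,r_{n-j}(t).\label{slope}
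\end{align}

\section{Proof of [C]}\label{sec:C}

Like \citet{BSC11}, we compare salvos that leave the same reserve. The additive form \eqref{shift} makes the comparison immediate.

\begin{thm}\label{thm:C}
Property \textup{[C]} holds for every $0\le u\le1$.
\end{thm}

\begin{proof}
Let $k=K(n,t)$ and $k\le j\le n$. Then $N_n(j,t)\le N_n(k,t)$, $d(j)\le d(k)$ and $W_{n-j}(t)\le W_{n-k}(t)$. By \eqref{shift}, $N_{n+1}(j+1,t)\le N_{n+1}(k+1,t)$. Hence $K(n+1,t)\le k+1$, which is [C].
\end{proof}

\section{Proof of [A] for the General Fighter}\label{sec:A}

The plan of inducting on $n$, with [C] used in the induction step, comes from \citet{Samuel70} and \citet{BSC11}. For $u=1$ the next lemma says that $V_{n+1}-V_n$ has a positive derivative, and for $u=0$ it says the same of $(1+V_{n+1})/(1+V_n)$. It therefore contains the two monotonicity statements that the latter paper proves separately.

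\begin{lem}\label{lem:r}
For every $0\le u\le1$ and $t\ge0$,
\[
0=r_0(t)<r_1(t)<r_2(t)<\cdots.
\]
\end{lem}

\begin{proof}
We have $r_0=0$ and $r_1=a(1)e^{-t}/W_1>0$. Let $n\ge1$ and assume that $r_0<\dots<r_n$ for all $t$. We must prove the positivity of
\[
H(t)=e^t\,(W_nV_{n+1}'-W_{n+1}V_n')=e^t\,W_nW_{n+1}\,(r_{n+1}-r_n).
\]

For $i\ge1$, the function $N(i,\cdot)$ is a maximum of finitely many continuously differentiable functions, so it is locally Lipschitz. By \eqref{ode}, so are $V_i'$ and $H$. At any $t>0$ where $N(i,\cdot)$ is differentiable, it has the same derivative as $N_i(k,\cdot)$ with $k=K(i,t)$, which touches it from below there. Hence \eqref{slope} gives, for almost every $t$,
\[
N'(i,t)=W_i\,\lambda_i\,r_{i-K(i,t)},
\]
where, using \eqref{ode},
\begin{equation}\label{lambda}
\lambda_i=\frac{u+vN(i,t)}{W_i}=1+vr_i-\frac{v}{W_i}>0 .
\end{equation}
Now differentiate $H$. The terms containing $W_n'=vV_n'$ and $W_{n+1}'=vV_{n+1}'$ cancel, and $(e^tV_i')'=e^tN'(i,t)$ by \eqref{ode}. Thus, almost everywhere,
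\[
H'(t)=e^t\,W_nW_{n+1}\bigl[\lambda_{n+1}\,r_{n+1-K(n+1,t)}-\lambda_n\,r_{n-K(n,t)}\bigr].
\]
By [C], $n-K(n,t)\le n+1-K(n+1,t)\le n$, so the induction hypothesis gives $r_{n+1-K(n+1,t)}\ge r_{n-K(n,t)}\ge0$. Wherever $H\ge0$ we have $r_{n+1}\ge r_n$, and then $\lambda_{n+1}\ge\lambda_n$ by \eqref{lambda}, since $W_{n+1}\ge W_n$. Therefore $H'\ge0$ at almost every point where $H\ge0$.

But $H(0)=d(n)>0$. If $H$ had a first zero $\tau$, it would be non-decreasing on $[0,\tau]$, which is impossible. So $H>0$ throughout.
\end{proof}

\begin{thm}\label{thm:A}
Property \textup{[A]} holds for every $0\le u\le1$.
\end{thm}

\begin{proof}
Let $k=K(n,t)$ and $k<j\le n$. The function $g(s)=N_n(k,s)-N_n(j,s)$ is continuously differentiable, and $g(t)\ge0$. At any zero $s$ of $g$, \eqref{slope} and Lemma~\ref{lem:r} give
\[
g'(s)=[u+vN_n(k,s)]\,[r_{n-k}(s)-r_{n-j}(s)]>0 .
\]
So $g$ is positive just to the right of $t$, and cannot return to zero. Thus no $j>k$ is optimal at any $s>t$, and $K(n,s)\le k$.
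\end{proof}

\section{Proof of [B] for the Invincible Fighter}\label{sec:B}

In this section $u=1$, so that $N_n(j,t)=a(j)+V_{n-j}(t)$ and $r_n=V_n'$. Put $D_n=V_n-V_{n-1}$. We take the usual route to [B], through concavity of the value in $n$; compare \citet{Derman75}, \citet{BGRS10} and \citet{BSC11}. The concavity follows from a standard exchange of one missile.

\begin{lem}\label{lem:D}
If $u=1$, then $D_{n+1}(t)\le D_n(t)$ for all $n\ge1$ and $t\ge0$. The inequality is strict if $t>0$ and $a$ is strictly concave.
\end{lem}

\begin{proof}
Assume inductively that $D_1\ge\dots\ge D_n$ for all $t$. By \eqref{V} it is enough to show that, for all $t$,
\begin{equation}\label{concave}
N(n+1,t)+N(n-1,t)\le 2N(n,t).
\end{equation}
For $n=1$ this reads $\max\{a(2),a(1)+V_1(t)\}\le2a(1)$, which is true. For $n\ge2$ let $j=K(n+1,t)$ and $k=K(n-1,t)$. If $j>k$, the left side of \eqref{concave} is at most $N_n(j-1,t)+N_n(k+1,t)$, because $d(j-1)\le d(k)$. If $j\le k$, it is at most $N_n(j,t)+N_n(k,t)$, because $D_{n+1-j}\le D_{n-k}$. Either way \eqref{concave} holds.

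If $a$ is strictly concave, then \eqref{concave} is strict at $t=0$, and hence near $0$. So \eqref{V} gives $D_{n+1}(t)<D_n(t)$ for $t>0$.
\end{proof}

\begin{thm}\label{thm:B}
Property \textup{[B]} holds when $u=1$.
\end{thm}

\begin{proof}
Let $1\le j<k=K(n,t)$. Then $N_n(j,t)<N_n(k,t)$, so by Lemma~\ref{lem:D},
\[
N_{n+1}(j,t)=N_n(j,t)+D_{n+1-j}(t)<N_n(k,t)+D_{n+1-k}(t)=N_{n+1}(k,t).
\]
Hence $K(n+1,t)\ge k$.
\end{proof}

The two lemmas also give the remaining theorem of \citet{BSC11}, on the times at which the salvo changes. We follow their argument, except that \eqref{L} replaces their probabilistic estimate for large $t$.

\begin{thm}\label{thm:K}
Let $u=1$ and let $a$ be strictly concave. Then $K(n,\cdot)$ takes each of the values $n,n-1,\dots,1$. More precisely, there are times $0=t(n,n)<\dots<t(n,1)<t(n,0)=\infty$ such that $K(n,t)=j$ for $t(n,j)\le t<t(n,j-1)$, and
\begin{equation}\label{interlace}
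t(n,j+1)<t(n+1,j+1)<t(n,j),\qquad 0\le j\le n-1 .
\end{equation}
\end{thm}

\begin{proof}
Since $a(j)\le ja(1)$, \eqref{L} gives $L_m=ma(1)$. So by Lemma~\ref{lem:r} each $D_m$ increases strictly from $0$ to the limit $a(1)$. For $1\le j<n$ we have $0<d(j)<a(1)$, and therefore
\begin{equation}\label{step}
N_n(j,t)-N_n(j+1,t)=D_{n-j}(t)-d(j)
\end{equation}
passes from negative to positive at a unique time $t(n,j)\in(0,\infty)$.

Let $\tau=t(n+1,j+1)$, so that $D_{n-j}(\tau)=d(j+1)$. The first inequality in \eqref{interlace} is trivial for $j=n-1$, and otherwise holds because $D_{n-j-1}(\tau)>d(j+1)$ by Lemma~\ref{lem:D}. The second is trivial for $j=0$, and otherwise holds because $D_{n-j}(\tau)<d(j)$. In particular $t(n,j)$ is strictly decreasing in $j$. For $t(n,j)\le t<t(n,j-1)$, the signs of \eqref{step} now show that $N_n(i,t)$ increases strictly in $i$ up to $i=j$ and does not increase afterwards. Thus $K(n,t)=j$.
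\end{proof}

\section{Counterexample to [B] for Every $u<1$}\label{sec:counter}

For $u=0$ the following example is that of \citet{BSC11}, who computed the policy for $n\le5$, found numerically that [B] fails for $t>2.694\ldots$, and noted that the failure persists for small $u$. To disprove [B] it is enough to solve the infinite-horizon recursion \eqref{L}, the setting of \citet{Weber85}, and to break one tie.

\begin{asser}\label{counter}
Let $0\le u<1$, $q=1/(2-u)$ and $a(j)=1-q^j$. Then $K(4,t)=3$ and $K(5,t)=2$ for all sufficiently large $t$, so \textup{[B]} fails.
\end{asser}

\begin{proof}
Put $p=1-q=vq>0$. Then $c(j)=1-pq^{j-1}=q^j+a(j-1)$, and so
\begin{equation}\label{geom}
a(j)+c(j)a(m)=a(j+m)+a(j-1)a(m).
\end{equation}
Write $\lim_{t\to\infty}N_n(j,t)=a(n)+p^2b_n(j)$ and $L_n=a(n)+p^2B_n$. By \eqref{L} and \eqref{geom},
\[
b_n(j)=\frac{a(j-1)a(n-j)}{p^2}+c(j)B_{n-j},\qquad B_n=\max_{1\le j\le n}b_n(j).
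\]
Thus $B_0=B_1=B_2=0$, and the next values of $b_n(j)$ are
\[
\begin{array}{c|ccccc}
 & j=1 & j=2 & j=3 & j=4 & j=5\\ \hline
n=3 & 0 & 1 & 0 & & \\
n=4 & q & 1+q & 1+q & 0 & \\
n=5 & q+q^2 & 2+2q^2 & (1+q)^2 & 1+q+q^2 & 0
\end{array}
\]
Since $2+2q^2-(1+q)^2=p^2>0$, for large $t$ we have $K(5,t)=2$ and $K(4,t)\in\{2,3\}$.

To break the tie, note that $N_2(1,t)<a(1)+c(1)a(1)=a(2)$. Hence $V_m(t)=a(m)(1-e^{-t})$ for $m=2$ as well as for $m=1$. The difference $N_4(3,t)-N_4(2,t)$ is therefore an affine function of $e^{-t}$. It equals $d(2)$ at $t=0$ and tends to $0$ by the table, so it is $d(2)e^{-t}>0$. Thus $K(4,t)=3$ for large $t$.
\end{proof}

\noindent{\bf Remark.} In this example $a$ is strictly concave and $K(2,t)=2$ for all $t$. So neither Theorem~\ref{thm:B} nor Theorem~\ref{thm:K} extends, for all strictly concave $a$, to any $u<1$.

\end{document}
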